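\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bJ}{\mathbb{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Limits of dimension reduction in dynamic factor models: serially correlated errors, sharp efficiency bounds and Kantorovich-type constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
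\maketitle

\begin{abstract}
In a dynamic factor model with $d$ series, $r$ factors and white noise errors, $r$ fixed linear combinations of the series are known to suffice for optimal linear forecasting. The cost of such a reduction is determined here for strong VAR factors and errors whose spectral density is only assumed to have eigenvalues in $[1,\kappa]$. If the best $k\geq r$ combinations are kept, $d\to\infty$ and $k/d\to\alpha$, the worst-case inflation of the mean squared error in linear filtering or smoothing of the factors converges to
\[
1+\frac{(1-\alpha)(\kappa-1)^2}{\big(\sqrt{\kappa}+\sqrt{\kappa-\alpha(\kappa-1)}\big)^2}.
\]
The same holds for the part of the factor forecast error in excess of the innovation variance. In the worst case, therefore, $o(d)$ combinations are no better than $r$. For cross-sectionally uncorrelated errors and loadings with rows of equal length, the exact limit is found for smoothing at every $\alpha$, and for filtering at $\alpha=0$, where it is Specht's ratio. The errors giving the lower bounds are moving averages whose order grows with $d$, and this growth is shown to be necessary.
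\end{abstract}

\section{Introduction}

Consider a $d$-vector time series $X_t$, $t\in\bZ$, generated by the dynamic factor model (DFM)
\begin{equation}\label{DFM}
X_t=\Lambda f_t+\epsilon_t,\qquad f_t=\sum_{i=1}^p\Phi_if_{t-i}+\eta_t .
\end{equation}
The $r<d$ factors $f_t$ form a stable vector autoregression (VAR) of order $p\geq1$, driven by white noise $\{\eta_t\}$ with positive definite covariance $\Sigma_\eta$. The factors are strong, with loadings normalized by
\begin{equation}\label{norm}
\Lambda'\Lambda=dI_r .
\end{equation}
The errors $\{\epsilon_t\}$ are stationary, have zero mean, and are uncorrelated with $\{\eta_t\}$ at all lags.

For white noise errors, \citet{BPP} show that \eqref{DFM} is a vector autoregressive moving average (VARMA) model whose VAR and moving average (VMA) matrices have reduced rank. They also show, in their Theorem 5.4, that prediction takes place in dimension $r$. Once the errors are standardized, the best linear forecast can be computed from the series $d^{-1/2}\Lambda'X_t$ alone. We call a series $v'X_t$ with time-invariant weights $v\in\bR^d$ an \emph{aggregate}. With white noise errors, then, $r$ aggregates lose nothing.

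The errors of a DFM are usually allowed to be correlated over time. A standard requirement is that their spectral density stay bounded as $d$ grows \citep{FHLR}. Aggregates still estimate the factors consistently under weak dependence of the errors \citep{SW,DGR}, and one might hope that a moderate number of them, chosen well, would also remain nearly optimal.

We show that this is false, and we compute how much is lost. Suppose the error spectral density has eigenvalues in $[1,\kappa]$. Let $k\geq r$ aggregates be chosen with full knowledge of the model, and let the best linear filter be applied to them. As $d\to\infty$ and $k/d\to\alpha$, the largest possible ratio of the resulting mean squared error to the optimal one converges to
\begin{equation}\label{defK}
K(\alpha,\kappa)=1+\frac{(1-\alpha)(\kappa-1)^2}{\big(\sqrt{\kappa}+\sqrt{\kappa-\alpha(\kappa-1)}\big)^2}.
\end{equation}
This holds for all loadings satisfying \eqref{norm}, for filtering and smoothing of the factors, and for their forecast error in excess of $\tr\Sigma_\eta$. The lower bound comes from an explicit VMA error series. The upper bound comes from adding randomly chosen aggregates to $\Lambda'X_t$. Since $K(\alpha,\kappa)>1$ whenever $\alpha<1$ and $\kappa>1$, no fixed fraction of the dimensions can be discarded for free.

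The obstruction remains when the $d$ error series are mutually uncorrelated, though the constants change. If the rows of $\Lambda$ have equal length, the limit for smoothing is $(\alpha+(1-\alpha)/K(0,\kappa))^{-1}$. It is attained by keeping about $k$ of the series and averaging the others. For filtering with $k=o(d)$, the limit is Specht's ratio
\begin{equation}\label{defS}
S(\kappa)=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa}.
\end{equation}
For filtering with such errors and $0<\alpha<1$, we obtain upper and lower bounds but not the exact limit.

A lossless reduction of the observation vector was also developed by \citet{JK}. The gains from accounting for the error structure are studied by \citet{BN} and \citet{BT}, and \citet{BFR} compare the mean squared errors of factors extracted by principal components, linear projections and the Kalman filter. These works concern particular procedures. The value $K(0,\kappa)=(\kappa+1)^2/(4\kappa)$ is the classical Kantorovich bound on the inefficiency of least squares. We know of no earlier lower bound that applies to every choice of $k$ aggregates, or of an earlier determination of the dependence on $k/d$.

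Section \ref{s-prelim} defines the loss and expresses it through filters. Section \ref{s-general} treats general errors, and Section \ref{s-diag} treats cross-sectionally uncorrelated ones. Section \ref{s-main} collects the sharp limits, shows how they depend on the memory of the errors, and applies them to reduced-rank VARMA models. Section \ref{s-concl} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{s-prelim}

\subsection{Error Classes and Loss}

Write $z=e^{\mathrm{i}\omega}$ and $\int h=(2\pi)^{-1}\int_{-\pi}^{\pi}h(\omega)\,d\omega$. The Euclidean and Frobenius norms are denoted by $|\cdot|$, and matrix inequalities refer to the positive semidefinite ordering. The spectral density $\Psi$ of the errors is normalized by $\E\epsilon_{t+j}\epsilon_t'=\int z^j\Psi$. For $\kappa>1$, let $\cE_\kappa$ be the class of spectral densities of real series such that
\[
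I_d\leq\Psi(\omega)\leq\kappa I_d\quad\text{for all }\omega,
\]
and let $\cD_\kappa$ consist of its diagonal members. The boundary case $\kappa=1$ is the standardized model of \citet{BPP}. We set
\[
\bar\kappa=\frac{\kappa+1}{2},\qquad \delta=\frac{\kappa-1}{\kappa+1},\qquad\text{so that}\quad K(0,\kappa)=\frac1{1-\delta^2}.
\]
The spectral density $\Psi_f$ of the factors is bounded, and $\Psi_f\geq s_0I_r$ for some $s_0>0$.

We estimate a target $g=\sum_jc_j'f_{-j}$ from the observations $X_{-j}$, $j\in\bJ$, in three problems:
\begin{itemize}
\item \emph{filtering}: $g=f_0$ and $\bJ=\{0,1,\ldots\}$;
\item \emph{smoothing}: $g=f_0$ and $\bJ=\bZ$;
\item \emph{forecasting}: $g=\sum_{j=0}^{p-1}\Phi_{j+1}f_{-j}$ and $\bJ=\{0,1,\ldots\}$, where some $\Phi_i\neq0$.
\end{itemize}
For a subspace $\cA\subset\bR^d$, let $R(\cA)$ be the minimum of $\E|g-\widehat g|^2$ over all $\widehat g$ with entries in the closed linear span of $\{v'X_{-j}:v\in\cA,\ j\in\bJ\}$. The \emph{loss} from reduction to $k$ aggregates is
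\begin{equation}\label{defrho}
\rho_k(\Psi)=\inf_{\dim\cA\leq k}\frac{R(\cA)}{R(\bR^d)} .
\end{equation}
The subspace in \eqref{defrho} may depend on all model parameters, including $\Psi$.

In the forecasting problem, $f_1=g+\eta_1$ and $\eta_1$ is uncorrelated with the data. The error in forecasting $f_1$ is thus $\tr\Sigma_\eta+R(\cA)$, and $R(\cA)$ is the only part that the data can affect. It is of order $1/d$, so it contributes a term of order one to the error in forecasting the common component $\Lambda f_1$.

In all limits below, $r$, $p$, $\Phi_i$, $\Sigma_\eta$ and $\kappa$ are fixed, while
\begin{equation}\label{regime}
d\to\infty,\qquad r\leq k\leq d,\qquad k/d\to\alpha\in[0,1].
\end{equation}
Let $\lambda_i'$ be the rows of $\Lambda$. The loadings are \emph{bounded} if $\max_i|\lambda_i|=O(1)$, and \emph{balanced} if $|\lambda_i|^2=r$ for all $i$.

\subsection{Reduction to Unbiased Filters}

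Put $L=d^{-1/2}\Lambda$, with rows $\ell_i'$, and $c=\sum_jc_jz^j$. For matrix functions with real, square summable Fourier coefficients, define
\[
\ip{a}{b}=\int\tr(a^*b),\qquad \ip{a}{b}_\Psi=\ip{a}{\Psi b},
\]
with norms $\|\cdot\|$ and $\|\cdot\|_\Psi$. Let $\cF(\cA)$ be the space of square summable filters $b=\sum_{j\in\bJ}b_jz^j$ whose coefficients $b_j\in\bR^{d\times r}$ have columns in $\cA$. The spectral density of $\{X_t\}$ is bounded above and below. Hence the estimators allowed in $R(\cA)$ are exactly $\widehat g=d^{-1/2}\sum_jb_j'X_{-j}$ with $b\in\cF(\cA)$, and
\begin{equation}\label{risk}
dR(\cA)=\min_{b\in\cF(\cA)}\Big\{d\,\|L'b-c\|_{\Psi_f}^2+\|b\|_\Psi^2\Big\}.
\end{equation}

Call $b$ \emph{unbiased} if $L'b=c$. Let $V(\cA)$ be the minimum of $\|b\|_\Psi^2$ over unbiased $b\in\cF(\cA)$, or $\infty$ if there is none. Note that $V(\cA)\geq\|c\|^2>0$. For strong factors, little is lost by requiring unbiasedness.

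\begin{lem}\label{lem-unbiased}
Let $\Psi\in\cE_\kappa$. Then $dR(\cA)\leq V(\cA)$ for every $\cA$. If $\cA$ contains the column space $\col L$, then also $V(\cA)\leq(1+\kappa/(ds_0))\,dR(\cA)$.
\end{lem}

The proof is in Appendix \ref{app-lemma}. Replacing $\cA$ by $\cA+\col L$ can only decrease $R(\cA)$, so the lemma gives
\begin{equation}\label{template}
\rho_k(\Psi)\geq\Big(1+\frac{\kappa}{ds_0}\Big)^{-1}\inf_P\frac{V(\cA_P)}{V(\bR^d)},\qquad \cA_P=\col L\oplus\col P .
\end{equation}
Here $P$ ranges over real orthogonal projections with rank at most $k$ and $PL=0$. The unbiased filters in $\cF(\cA_P)$ have the form $b=Lc+y$ with $y=Py$. All our lower bounds start from \eqref{template}.

\section{Dimension Reduction with General Errors}\label{s-general}

We first explain where the constant \eqref{defK} comes from when there is one factor, and then state the general result.

\subsection{Case of One Factor}\label{s-one}

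Take $r=1$ and consider filtering, so that $c=1$. Let $n=d-1$, and complete $L$ to an orthonormal basis $L,E_1,\ldots,E_n$. We use the lags
\begin{equation}\label{sidon}
s_u=u+2nu^2,\qquad u=1,\ldots,n,
\end{equation}
a simple variant of the Sidon sets of \citet{ET}. Since $|v-u|<n$, the difference $s_v-s_u$ determines both $v-u$ and $v^2-u^2$. It therefore determines the pair $(u,v)$ when $u\neq v$. Put $Y=n^{-1/2}\sum_uE_uz^{s_u}$ and, for $x\in[0,1]$,
\begin{equation}\label{hard}
\Psi=\kappa I_d-(\kappa-1)NN^*,\qquad N=\sqrt{1-x}\,L+\sqrt{x}\,Y .
\end{equation}

Under \eqref{hard}, the error $L'\epsilon_t$ in the usual aggregate is slightly correlated with each of the observed variables $E_u'X_{t-s_u}=E_u'\epsilon_{t-s_u}$. Together these variables reveal a fixed share of that error. The Gram matrix of $L$ and $Y$ in $\ip{\cdot}{\cdot}_\Psi$ is
\begin{equation}\label{defM}
M=\begin{pmatrix}\kappa-(\kappa-1)(1-x)&-(\kappa-1)\sqrt{x(1-x)}\\-(\kappa-1)\sqrt{x(1-x)}&\kappa-(\kappa-1)x\end{pmatrix},\qquad\det M=\kappa,
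\end{equation}
and the best filter of the form $b=L+tY$ has $\|b\|_\Psi^2=M_{11}-M_{12}^2/M_{22}$.

Now let $P$ be any projection of rank $\alpha n$ with $PL=0$. By the choice of lags and Parseval's identity, the function $Y^*PY$ has mean $\alpha$ and variance at most $1/n$. Whatever aggregates are chosen, they thus see about a fraction $\alpha$ of $Y$ at most frequencies. Appendix \ref{app-general} deduces that $V(\cA_P)\geq M_{11}-M_{12}^2h_x(\alpha)-o(1)$, where
\[
h_x(\alpha)=\frac{\alpha}{\kappa-\alpha(\kappa-1)x}.
\]
For every positive definite $2\times2$ matrix $M$ with $M_{22}=\kappa-(\kappa-1)x$, we have
\begin{equation}\label{ratio}
\frac{M_{11}-M_{12}^2h_x(\alpha)}{M_{11}-M_{12}^2/M_{22}}=1+\frac{M_{12}^2}{\det M}\cdot\frac{(1-\alpha)\kappa}{\kappa-\alpha(\kappa-1)x}.
\end{equation}
For the matrix \eqref{defM}, this equals
\begin{equation}\label{defF}
F_\alpha(x)=1+\frac{(1-\alpha)(\kappa-1)^2x(1-x)}{\kappa-\alpha(\kappa-1)x}.
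\end{equation}
It remains to choose $x$. With $\tau=\sqrt{1-\alpha(\kappa-1)/\kappa}$,
\[
\kappa-\alpha(\kappa-1)x=\kappa(1+\tau)^2x(1-x)+\kappa\big(1-(1+\tau)x\big)^2,
\]
and hence
\begin{equation}\label{maxF}
\max_{0\leq x\leq1}F_\alpha(x)=F_\alpha\Big(\frac1{1+\tau}\Big)=K(\alpha,\kappa).
\end{equation}

\subsection{General Case}

The example above turns out to be asymptotically the worst possible, and the constant does not depend on the number of factors. The next theorem is proved in Appendix \ref{app-general}.

\begin{thm}\label{thm-general}
Consider any of the three problems and any loadings satisfying \eqref{norm}.
\begin{enumerate}
\item For all $d>r$, $r\leq k\leq d$ and $\Psi\in\cE_\kappa$,
\[
\rho_k(\Psi)\leq K\Big(\frac{k-r}{d-r},\kappa\Big).
\]
\item For each $\alpha\in[0,1]$, there are VMA errors of order $O(d^4)$, with spectral densities $\Psi_d\in\cE_\kappa$, such that $\rho_k(\Psi_d)\to K(\alpha,\kappa)$ whenever \eqref{regime} holds.
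\end{enumerate}
\end{thm}

For $r>1$, it is not enough to give each factor its own copy of the one-factor example, because the aggregates could then be concentrated on some of the factors. In our construction, all factors draw on the same directions.

\section{Cross-Sectionally Uncorrelated Errors}\label{s-diag}

The errors \eqref{hard} are correlated across series. We now rule this out by taking $\Psi\in\cD_\kappa$.

\subsection{Keeping Some Series and Averaging the Rest}

For diagonal $\Psi$, a natural reduction consists of $r$ weighted averages and $k-r$ of the original series. It gives the following bound, proved in Appendix \ref{app-upper}.

\begin{thm}\label{thm-upper}
Assume \eqref{regime} and bounded loadings. In each of the three problems,
\[
\limsup_{d\to\infty}\ \sup_{\Psi\in\cD_\kappa}\rho_k(\Psi)\leq\Big(\alpha+\frac{1-\alpha}{K_0}\Big)^{-1}
\]
with $K_0=K(0,\kappa)$. For filtering, and for forecasting with $p=1$, the bound also holds with $K_0=S(\kappa)$.
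\end{thm}

\subsection{Seasonal Errors}

For the lower bounds, we give every error series the same moving average dynamics but its own seasonal period. Fix an integer $q\geq1$. Let $\bar p=p$ for forecasting and $\bar p=1$ otherwise. For a $2\pi$-periodic scalar function $h$, define
\begin{equation}\label{defD}
D[h](\omega)=\diag\big(h(n_1\omega),\ldots,h(n_d\omega)\big),\qquad n_i=\bar p\,(2qd+2i-1).
\end{equation}
If $\psi$ is an even trigonometric polynomial of degree at most $q$ with values in $[1,\kappa]$, then $D[\psi]\in\cD_\kappa$. The corresponding errors are uncorrelated moving averages of order $O(d)$.

One of the bounds depends on how evenly the target is spread over the series. The shares $\|\ell_i'c\|^2/\|c\|^2$, $i=1,\ldots,d$, add up to one. Let $\beta$ be the upper limit, as $d\to\infty$, of the sum of the $k$ largest shares. For balanced loadings, $\beta=\alpha$ in filtering, and also in forecasting when $r=1$.

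\begin{thm}\label{thm-lower}
Assume \eqref{regime} and bounded loadings. In each case below and for each $\varepsilon>0$, there are $\psi$ and $q$ as above, not depending on $d$, such that $\liminf_{d\to\infty}\rho_k(D[\psi])\geq\rho_*-\varepsilon$.
\begin{enumerate}
\item For smoothing with balanced loadings, $\rho_*=(1-(1-\alpha)\delta^2)^{-1}$.
\item For filtering or forecasting with $\alpha=0$, $\rho_*=S(\kappa)$.
\item For filtering or forecasting with any $\alpha$, $\rho_*=1+\frac12(1-\beta)(1-\kappa^{-1/2})^2$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app-lower}.

\subsection{Connections to Classical Inequalities}

For $k=r$, part 1 of Theorem \ref{thm-general} is an instance of the inequality of \citet{Kant}. In regression, this inequality bounds the inefficiency of ordinary relative to generalized least squares; see \citet{Wat} and \citet{BW}. Its classical equality cases give no lower bound for our problem. They involve a single covariance matrix, and a constant $\Psi$ has $\rho_r(\Psi)=1$, because one may use $\cA=\col(\Psi^{-1}\Lambda)$. What has to be shown is that serial correlation defeats all weights at once. The function $K(\alpha,\kappa)$ may be regarded as the Kantorovich constant that remains after a proportion $\alpha$ of the directions has been chosen freely.

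\citet{Specht} showed that the arithmetic mean of a function with values in $[1,\kappa]$ is at most $S(\kappa)$ times its geometric mean. For a spectral density, these two means are the variance and the innovation variance. This explains part 2 of Theorem \ref{thm-lower}. With all series at hand, each seasonal error can be predicted from its own past, and only its innovation matters. With $o(d)$ aggregates, its whole variance matters.

\section{Limits of Dimension Reduction in DFMs}\label{s-main}

\subsection{Main Results}

Combining Theorems \ref{thm-general}, \ref{thm-upper} and \ref{thm-lower}, and using $\alpha+(1-\alpha)/K(0,\kappa)=1-(1-\alpha)\delta^2$, we obtain the following.

\begin{thm}\label{thm-main}
Suppose $\{X_t\}$ follows \eqref{DFM}--\eqref{norm}, $\kappa>1$, and \eqref{regime} holds.
\begin{enumerate}
\item For filtering, smoothing and forecasting,
\[
\sup_{\Psi\in\cE_\kappa}\rho_k(\Psi)\to K(\alpha,\kappa).
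\]
\item For smoothing with balanced loadings,
\[
\sup_{\Psi\in\cD_\kappa}\rho_k(\Psi)\to\frac1{1-(1-\alpha)\delta^2}.
\]
\item For filtering, and for forecasting with $p=1$, if the loadings are bounded and $\alpha=0$, then
\[
\sup_{\Psi\in\cD_\kappa}\rho_k(\Psi)\to S(\kappa).
\]
\item For filtering with balanced loadings, all limit points of $\sup_{\Psi\in\cD_\kappa}\rho_k(\Psi)$ lie between
\[
1+\frac{1-\alpha}{2}\big(1-\kappa^{-1/2}\big)^2\qquad\text{and}\qquad\Big(\alpha+\frac{1-\alpha}{S(\kappa)}\Big)^{-1}.
\]
\end{enumerate}
In parts 1, 2 and 4, the worst-case loss tends to one if and only if $\alpha=1$.
\end{thm}

The two error classes behave differently for large $\kappa$. For fixed $0<\alpha<1$, the limiting loss over $\cD_\kappa$ never exceeds $1/\alpha$, whereas $K(\alpha,\kappa)$ grows linearly in $\kappa$. As $\kappa\to1$, the two bounds in part 4 agree to leading order, both being $1+(1-\alpha+o(1))(\log\kappa)^2/8$.

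The table below gives the limiting worst-case losses for balanced loadings and $\kappa=9$. This is the ratio of the largest to the smallest value of the spectral density of an AR$(1)$ series with coefficient $1/2$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\alpha=0$ & $\alpha=0.1$ & $\alpha=0.5$ & $\alpha=0.9$\\
\midrule
$\cE_9$, all three problems & 2.78 & 2.68 & 2.17 & 1.34\\
$\cD_9$, smoothing & 2.78 & 2.36 & 1.47 & 1.07\\
$\cD_9$, filtering & 1.76 & $[1.20,1.64]$ & $[1.11,1.28]$ & $[1.02,1.05]$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Errors of Bounded Order}

Our examples have correlations at lags that grow with $d$. They satisfy uniform spectral bounds, but not the stronger assumption of uniformly geometric decay of the autocovariances that is used, for instance, in \citet{Bar}. The next result, proved in Appendix \ref{app-memory}, shows that the VMA order has to grow.

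\begin{thm}\label{thm-memory}
Suppose $\Psi\in\cE_\kappa$ is the spectral density of a VMA$(m)$ series. In each of the three problems and for every integer $j\geq0$,
\[
\rho_k(\Psi)\leq1+\kappa\,\delta^{2j+2}\qquad\text{whenever}\quad k\geq(3jm+2)r .
\]
\end{thm}

For fixed $\kappa$, the reduction of \citet{BPP} thus extends to VMA$(m)$ errors with loss $1+\varepsilon$ and $O(rm\log(1/\varepsilon))$ aggregates, whatever $d$ is. If $m=o(d)$, then letting $j\to\infty$ slowly shows that $o(d)$ aggregates have loss tending to one. The order $O(d)$ of the errors in Theorem \ref{thm-lower} therefore cannot be replaced by $o(d)$.

\subsection{Connections to Reduced-Rank VARMA Models}

The lower bounds also apply to methods that reduce dimension implicitly. Suppose forecasts are computed from a working VARMA model of orders $(m,m)$, with VAR matrices $\widetilde\Phi_i$ and VMA matrices $\Theta_i$, some of which may vanish. Assume that it is invertible, that is, $\det(I_d+\sum_i\Theta_iw^i)\neq0$ for $|w|\leq1$. Its one-step predictor from the infinite past solves
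\[
\widehat X_{t+1}+\sum_{i=1}^m\Theta_i\widehat X_{t+1-i}=\sum_{i=1}^m(\widetilde\Phi_i+\Theta_i)X_{t+1-i}.
\]
The predictor is therefore a linear function of the present and past values of the aggregates given by the rows of $\widetilde\Phi_i+\Theta_i$. If all $\widetilde\Phi_i$ and $\Theta_i$ have rank at most $r$, these rows span at most $2mr$ dimensions. Part 2 of Theorem \ref{thm-general} with $\alpha=0$ yields the following.

\begin{cor}
Suppose some $\Phi_i\neq0$. There are errors with $\Psi_d\in\cE_\kappa$ that have the following property. Take any invertible VARMA models with orders $o(d)$ and coefficient matrices of rank at most $r$, and let $\widehat f_1$ be any linear function of their predictor $\widehat X_1$. Then
\[
\E|f_1-\widehat f_1|^2-\tr\Sigma_\eta\geq\Big(\frac{(\kappa+1)^2}{4\kappa}-o(1)\Big)R(\bR^d),
\]
where $R$ refers to the forecasting problem.
\end{cor}

The same bound holds for a linear function of the state of any stable recursion $\xi_t=A\xi_{t-1}+BX_t$ of dimension $o(d)$, since the data enter only through $BX_t$. This covers stable steady-state Kalman filters with $o(d)$ states, however their parameters are chosen.

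\section{Conclusions}\label{s-concl}

The reduction of a DFM to $r$ aggregates is exact for white noise errors. We have shown that it extends approximately to VMA errors of order $o(d)$, with $o(d)$ aggregates, and that it fails under spectral bounds alone. Under those bounds, the worst-case cost of keeping a proportion $\alpha$ of the dimensions is exactly $K(\alpha,\kappa)$ in the limit. The results concern linear estimators based on time-invariant aggregates. They do not restrict methods that filter each series separately before averaging, and they quantify how much such methods can gain.

Two constants remain undetermined for cross-sectionally uncorrelated errors. For filtering with $0<\alpha<1$, we have only the bounds in part 4 of Theorem \ref{thm-main}. For forecasting with $p>1$, $\alpha=0$ and bounded loadings, we have only placed the worst-case loss between $S(\kappa)$ and $K(0,\kappa)$.

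\appendix

\section{Proof of Lemma \ref{lem-unbiased}}\label{app-lemma}

The first claim follows from \eqref{risk}. For the second, take $b\in\cF(\cA)$ and put $e=c-L'b$. The filter $b+Le$ is unbiased and lies in $\cF(\cA)$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|b+Le\|_\Psi^2\leq\big(\|b\|_\Psi+\sqrt\kappa\,\|e\|\big)^2\leq\Big(1+\frac\kappa{ds_0}\Big)\big(\|b\|_\Psi^2+ds_0\|e\|^2\big).
\]
Now use $s_0\|e\|^2\leq\|e\|_{\Psi_f}^2$ and minimize over $b$. $\blacksquare$

\section{Proof of Theorem \ref{thm-general}}\label{app-general}

\textit{Proof of part 1.} In this part, write $\alpha=(k-r)/(d-r)$. We claim that for every $b\in\cF(\bR^d)$ there are a subspace $\cA\supset\col L$ of dimension $k$ and a filter $\tilde b\in\cF(\cA)$ such that
\begin{equation}\label{compress}
L'\tilde b=L'b,\qquad\|\tilde b\|_\Psi^2\leq K(\alpha,\kappa)\,\|b\|_\Psi^2 .
\end{equation}
Applying this to the minimizer in \eqref{risk} for $\bR^d$ proves part 1.

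Let $a=LL'b$. If $a=0$ or $a=b$, take $\tilde b=a$. Otherwise, rescale so that $\|a\|=1$ and put $y=(b-a)/\|b-a\|$. Then $L'y=0$, and $a,y$ are orthonormal. Their Gram matrix $M$ in $\ip{\cdot}{\cdot}_\Psi$ satisfies $I_2\leq M\leq\kappa I_2$, so $M_{22}=\kappa-(\kappa-1)x$ for some $x\in[0,1]$. Since $b-a$ is a multiple of $y$,
\begin{equation}\label{B-den}
\|b\|_\Psi^2\geq M_{11}-M_{12}^2/M_{22}.
\end{equation}

We average over subspaces, as is common in randomized linear algebra. Let $P$ project onto a uniformly distributed $(k-r)$-dimensional subspace of $(\col L)^\perp$. Then $\E P=\alpha(I_d-LL')$, which gives $\E Py=\alpha y$ and $\E\|Py-\alpha y\|^2=\alpha(1-\alpha)$. For real $t$,
\begin{align*}
\E\|a+tPy\|_\Psi^2&=\|a+t\alpha y\|_\Psi^2+t^2\,\E\|Py-\alpha y\|_\Psi^2\\
&\leq M_{11}+2t\alpha M_{12}+t^2\alpha^2M_{22}+t^2\kappa\alpha(1-\alpha)\\
&=M_{11}+2t\alpha M_{12}+t^2\alpha\big(\kappa-\alpha(\kappa-1)x\big).
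\end{align*}
Choose $t=-M_{12}/(\kappa-\alpha(\kappa-1)x)$. For some realization of $P$, the filter $\tilde b=a+tPy\in\cF(\cA_P)$ satisfies $L'\tilde b=L'b$ and
\begin{equation}\label{B-num}
\|\tilde b\|_\Psi^2\leq M_{11}-M_{12}^2h_x(\alpha).
\end{equation}

As in the usual proof of the Kantorovich inequality, $I_2\leq M\leq\kappa I_2$ implies $M+\kappa M^{-1}\leq(\kappa+1)I_2$. Hence
\[
\frac{M_{12}^2}{\det M}=M_{22}(M^{-1})_{22}-1\leq\frac{M_{22}(\kappa+1-M_{22})}{\kappa}-1=\frac{(\kappa-1)^2x(1-x)}{\kappa}.
\]
By \eqref{B-den}, \eqref{B-num} and \eqref{ratio}, we get $\|\tilde b\|_\Psi^2\leq F_\alpha(x)\|b\|_\Psi^2$. The claim now follows from \eqref{maxF}. $\blacksquare$

\bigskip

\textit{Proof of part 2.} We first construct the errors. Fix a power of two $n_0\geq r$ and a Hadamard matrix $H$ of order $n_0$, so that $H_{ij}=\pm1$ and $H'H=n_0I_{n_0}$. For large $d$, put $n_1=\lfloor(d-r)/n_0\rfloor$ and $n=n_0n_1$. Then $n/d\to1$. List the elements of $\{1,\ldots,n_0\}\times\{1,\ldots,n_1\}$ as $(i_u,l_u)$, $u=1,\ldots,n$. Choose $E\in\bR^{d\times n}$ with $E'E=I_n$ and $E'L=0$. With $s_u$ from \eqref{sidon}, define
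\[
Y=EY_0,\qquad (Y_0)_{uj}=n^{-1/2}H_{i_uj}\,z^{(2rn_1+1)s_u+jl_u},\quad u=1,\ldots,n,\quad j=1,\ldots,r .
\]
Then $L'Y=0$. Also $Y^*Y=I_r$ at every frequency, because
\[
(Y^*Y)_{jj'}=\frac1n\sum_{l=1}^{n_1}z^{(j'-j)l}\sum_{i=1}^{n_0}H_{ij}H_{ij'} .
\]
Define $\Psi=\Psi_d$ by \eqref{hard}, with $x$ the maximizer in \eqref{maxF}. Since $N^*N=I_r$, the eigenvalues of $\Psi$ are $1$ and $\kappa$. Its Hermitian square root $\sqrt\kappa I_d-(\sqrt\kappa-1)NN^*$ is a trigonometric polynomial with real coefficients and degree $O(d^4)$. Thus $\Psi\in\cE_\kappa$ is the spectral density of a VMA series of order $O(d^4)$.

Next, let $P$ be as in \eqref{template}, and put $Q=Y^*PY$, $\widetilde P=E'PE$ and $\alpha_P=\tr\widetilde P/n$. Then $0\leq Q\leq I_r$, $|\widetilde P|^2\leq n$ and $\alpha_P\leq\min(1,k/n)$. We show that
\begin{equation}\label{conc}
\int|Q-\alpha_PI_r|^2\leq\frac{r^2n_0}{n}.
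\end{equation}
The entries of $Q$ are
\[
Q_{jj'}=\frac1n\sum_{u,v}\widetilde P_{uv}H_{i_uj}H_{i_vj'}\,z^{(2rn_1+1)(s_v-s_u)+j'l_v-jl_u}.
\]
Fix $j,j'$. Since $|j'l_v-jl_u|<rn_1$, the exponent determines $s_v-s_u$. A term with $u\neq v$ therefore shares its exponent with no other term. The terms with $u=v$ have exponents $(j'-j)l_u$. They add up to $\alpha_P$ if $j=j'$, and share exponents in groups of $n_0$ if $j\neq j'$. By Parseval's identity and the Cauchy--Schwarz inequality, each entry of $Q-\alpha_PI_r$ has squared norm at most $n_0|\widetilde P|^2/n^2\leq n_0/n$. This proves \eqref{conc}.

We now compare the two values of $V$. Their ratio is unchanged when $c$ is rescaled, so assume $\|c\|=1$. Let $M$ be the matrix \eqref{defM}. For $b=Lc+y$ with $L'y=0$, we have $N^*b=\sqrt{1-x}\,c+\sqrt x\,Y^*y$, and so
\begin{equation}\label{expand}
\|b\|_\Psi^2=M_{11}+2M_{12}\ip{y}{Yc}+\kappa\|y\|^2-(\kappa-1)x\,\|Y^*y\|^2 .
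\end{equation}
Since $Y$ contains only positive powers of $z$, the choice $y=-(M_{12}/M_{22})Yc$ is allowed in all three problems. It gives
\begin{equation}\label{B-full}
V(\bR^d)\leq M_{11}-M_{12}^2/M_{22}.
\end{equation}

If $y=Py$, then $Y$ may be replaced by $PY$ in \eqref{expand}. The matrix $C=\kappa I_d-(\kappa-1)xPYY^*P$ satisfies $C\geq I_d$ and $Y^*PC^{-1}PY=h_x(Q)$. Minimizing without any constraint on $y$, we obtain
\[
V(\cA_P)\geq M_{11}-M_{12}^2\int\tr\big(c^*h_x(Q)c\big).
\]
On $[0,1]$, we have $0\leq h_x'\leq\kappa$. Hence $h_x(Q)\leq(h_x(\alpha_P)+\kappa|Q-\alpha_PI_r|)I_r$. As $c$ is a fixed polynomial, \eqref{conc} gives
\[
V(\cA_P)\geq M_{11}-M_{12}^2\,h_x\big(\min(1,k/n)\big)-O(n^{-1/2}),
\]
uniformly in $P$. By \eqref{template}, \eqref{B-full} and \eqref{ratio}--\eqref{maxF}, it follows that $\liminf\rho_k(\Psi_d)\geq K(\alpha,\kappa)$. Part 1 and the continuity of $K$ give the matching upper bound. $\blacksquare$

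\section{Proof of Theorem \ref{thm-upper}}\label{app-upper}

For a function $\psi$ with values in $[1,\kappa]$, write
\[
A_\psi=\int\psi,\qquad G_\psi=\exp\int\log\psi,\qquad H_\psi=\Big(\int\psi^{-1}\Big)^{-1}.
\]
Concavity gives $\log\psi\geq(\psi-1)(\log\kappa)/(\kappa-1)$. This yields Specht's inequality
\begin{equation}\label{specht}
\frac{A_\psi}{G_\psi}\leq A_\psi\,\kappa^{-(A_\psi-1)/(\kappa-1)}\leq S(\kappa),
\end{equation}
with equality when $\psi$ takes only the values $1$ and $\kappa$ and $A_\psi=(\kappa-1)/\log\kappa$.

Let $\Psi=\diag(\psi_1,\ldots,\psi_d)\in\cD_\kappa$. Put $V=V(\bR^d)$ and let $a$ be the unbiased filter attaining it. We first find a constant matrix $W\in\bR^{d\times r}$ with
\begin{equation}\label{static}
L'W=I_r,\qquad W'W\leq\kappa I_r,\qquad\|Wc\|_\Psi^2\leq K_0V .
\end{equation}
For $K_0=K(0,\kappa)$, take $W=L$ and apply \eqref{compress} to $a$ with $k=r$.

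For $K_0=S(\kappa)$, the function $c$ is constant and $a=\sum_{j\geq0}a_jz^j$ with $L'a_0=c$. Let $\Gamma=\int\Psi$ and $W=\Gamma^{-1}L(L'\Gamma^{-1}L)^{-1}$. Then $W'W\leq W'\Gamma W=(L'\Gamma^{-1}L)^{-1}\leq\kappa I_r$. For any square summable scalar series $h=\sum_{j\geq0}h_jz^j$, the Kolmogorov--Szeg\H{o} inequality states that $\int|h|^2\psi_i\geq G_{\psi_i}h_0^2$. Applying it to the entries of $a$, and then using \eqref{specht} and the Gauss--Markov theorem, we get
\[
S(\kappa)V\geq\tr(a_0'\Gamma a_0)\geq\tr(c'W'\Gamma Wc)=\|Wc\|_\Psi^2 .
\]
So \eqref{static} holds in both cases.

Now choose $k-r$ of the $d$ series uniformly at random, and let $\Xi$ be the diagonal matrix of their indicators. Put $\alpha_d=(k-r)/d$ and $t=(\alpha_d+(1-\alpha_d)/K_0)^{-1}\leq K_0$. Define
\[
b=t\,\Xi a+\frac t{K_0}(I_d-\Xi)Wc=\frac t{K_0}Wc+\Xi w,\qquad w=ta-\frac t{K_0}Wc .
\]
Since $\Psi$ is diagonal, $\|\cdot\|_\Psi^2$ is a sum over rows. Hence
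\[
\E\|b\|_\Psi^2=\alpha_dt^2V+(1-\alpha_d)\frac{t^2}{K_0^2}\|Wc\|_\Psi^2\leq tV .
\]
The choice of $t$ gives $\E L'b=c$, so $L'b-c=\sum_i(\Xi_{ii}-\alpha_d)\ell_iw_i$, where $w_i$ is the $i$th row of $w$. The covariance matrix of the indicators has largest eigenvalue $\alpha_d(1-\alpha_d)d/(d-1)\leq1$. Also $\|w\|\leq\|w\|_\Psi\leq2K_0\sqrt V$. Therefore
\[
\E\|L'b-c\|^2\leq\sum_i|\ell_i|^2\|w_i\|^2\leq4K_0^2V\max_i|\ell_i|^2 .
\]

The corrected filter $\tilde b=b-W(L'b-c)$ is unbiased. It belongs to $\cF(\cA)$, where $\cA$ is spanned by the columns of $W$ and the $k-r$ chosen coordinate vectors. By Minkowski's inequality,
\[
\big(\E\|\tilde b\|_\Psi^2\big)^{1/2}\leq\Big(\sqrt t+2\kappa K_0\max_i|\ell_i|\Big)\sqrt V .
\]
Some choice of series does at least as well as the average. Lemma \ref{lem-unbiased} then gives
\[
\rho_k(\Psi)\leq\Big(1+\frac{\kappa}{ds_0}\Big)\Big(\sqrt t+2\kappa K_0\max_i|\ell_i|\Big)^2 .
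\]
The right-hand side does not depend on $\Psi$, and $\max_i|\ell_i|=O(d^{-1/2})$ for bounded loadings. $\blacksquare$

\section{Proof of Theorem \ref{thm-lower}}\label{app-lower}

We begin with two consequences of the choice of periods in \eqref{defD}. Let $h=\sum_{s\neq0}h_sz^s$ and $\tilde h=\sum_{0<|t|\leq q}\tilde h_tz^t$ have real coefficients, with $\sum_s|h_s|<\infty$. Then, for every constant $B\in\bR^{d\times d}$,
\begin{align}
\ip{D[h]Lc}{B\,D[\tilde h]Lc}&=\ip{h}{\tilde h}\sum_{i=1}^dB_{ii}\|\ell_i'c\|^2,\label{orth}\\
\|L'D[h]Lc\|&\leq\|c\|\max_i|\ell_i|\sum_s|h_s| .\label{small}
\end{align}
To see this, note that $c$ has degree less than $\bar p$ and that all $n_i$ are multiples of $\bar p$. Thus $z^{sn_i}c$ and $z^{tn_j}c$ have no power of $z$ in common unless $sn_i=tn_j$. The ratio of any two periods is less than $1+1/q$. For $0<|t|\leq q$, the equality $sn_i=tn_j$ therefore forces $s=t$ and $i=j$, which proves \eqref{orth}. For fixed $s\neq0$, the terms of $\sum_i\ell_i\ell_i'c\,z^{sn_i}$ are orthogonal, so this sum has norm at most $\|c\|\max_i|\ell_i|$. Summing over $s$ proves \eqref{small}.

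The filter $D[1+h]Lc-LL'D[h]Lc$ is unbiased. By \eqref{small}, if $h$ is fixed and $D[h]Lc\in\cF(\bR^d)$, then
\begin{equation}\label{D-full}
V(\bR^d)^{1/2}\leq\|D[1+h]Lc\|_\Psi+O(d^{-1/2}).
\end{equation}
Below, $\Psi=D[\psi]$, the projection $P$ is as in \eqref{template}, and $A_\psi,G_\psi,H_\psi$ are as in Appendix \ref{app-upper}.

\bigskip

\textit{Proof of part 1.} Here $c=I_r$. Let $\sigma$ be the Fej\'er mean of order $q$ of $\operatorname{sign}(\cos\omega)$. It is even, $|\sigma|\leq1$, and $\sigma(\omega+\pi)=-\sigma(\omega)$. Take $\psi=\bar\kappa(1+\delta\sigma)$. Applying \eqref{D-full} to the smooth function $h=H_\psi/\psi-1$, which has mean zero, gives
\[
V(\bR^d)\leq rH_\psi+o(1).
\]

Let $P_1=P+LL'$ and $B=P_1D[\sigma]P_1$. This matrix function is symmetric, with eigenvalues in $[-1,1]$. An unbiased $b\in\cF(\cA_P)$ satisfies $\|b\|_\Psi^2=\bar\kappa\ip{b}{(I_d+\delta B)b}$ and $\ip bL=r$. By the Cauchy--Schwarz inequality,
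\[
\bar\kappa r^2\leq\|b\|_\Psi^2\,\ip{L}{(I_d+\delta B)^{-1}L}.
\]
All periods $n_i$ are odd, so $B(\omega+\pi)=-B(\omega)$. Averaging over this shift gives
\[
\ip{L}{(I_d+\delta B)^{-1}L}=\ip{L}{(I_d-\delta^2B^2)^{-1}L}\leq r+\frac{\delta^2}{1-\delta^2}\|BL\|^2 ,
\]
where we used $(1-\delta^2s^2)^{-1}\leq1+\delta^2s^2/(1-\delta^2)$ for $|s|\leq1$. By \eqref{orth} and $|\ell_i|^2=r/d$,
\[
\|BL\|^2=\ip{D[\sigma]L}{P_1D[\sigma]L}=\|\sigma\|^2\,\frac rd\tr P_1\leq\frac{r(k+r)}d .
\]
Substituting these bounds in \eqref{template}, we obtain
\[
\liminf_{d\to\infty}\rho_k(D[\psi])\geq\frac{\bar\kappa(1-\delta^2)}{H_\psi}\cdot\frac1{1-(1-\alpha)\delta^2}.
\]
As $q\to\infty$, the Fej\'er means converge in $L^1$, so $H_\psi\to2\kappa/(\kappa+1)=\bar\kappa(1-\delta^2)$. $\blacksquare$

\bigskip

\textit{Proof of parts 2 and 3.} Rescale so that $\|c\|=1$. Let $\psi=\sum_s\psi_sz^s$ be an even trigonometric polynomial with values in $[1,\kappa]$, and let $q\geq1$ be at least its degree. By the Fej\'er--Riesz theorem, $\psi=G_\psi|\theta|^2$ for a real polynomial $\theta(z)$ with $\theta(0)=1$ and no zeros in the closed unit disk. Write $\phi=1/\theta=1+\sum_{s\geq1}\phi_sz^s$; its coefficients are absolutely summable. Put
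\[
v=D[\phi]Lc,\qquad\psi_+=\sum_{s\geq1}\psi_sz^s,\qquad\xi=D[\psi_+]Lc,\qquad\beta_P=\sum_iP_{ii}\|\ell_i'c\|^2 .
\]
Since $0\leq P_{ii}\leq1$ and $\tr P\leq k$, the number $\beta_P$ is at most the sum of the $k$ largest shares. Since $|\phi|^2\psi=G_\psi$, we have $\|v\|_\Psi^2=G_\psi$, and \eqref{D-full} gives
\begin{equation}\label{D-G}
V(\bR^d)\leq G_\psi+o(1).
\end{equation}

For $s\geq1$, the function $z^{-sn_i}c$ contains only negative powers of $z$. Up to negative powers, therefore, $\Psi Lc$ equals $A_\psi Lc+\xi$, and $\Psi v=G_\psi D[\bar\theta]Lc$ equals $G_\psi Lc$. Thus every $a\in\cF(\bR^d)$ satisfies
\begin{equation}\label{normal}
\ip{a}{Lc}_\Psi=A_\psi\ip{a}{Lc}+\ip a\xi,\qquad\ip av_\Psi=G_\psi\ip{a}{Lc}.
\end{equation}
Let $b=Lc+y$, with $y=Py$, be an unbiased filter in $\cF(\cA_P)$.

For part 2, use the first identity in \eqref{normal}, together with $\ip{Lc}{\xi}=\ip{y}{Lc}=0$ and \eqref{orth}:
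\[
\|b\|_\Psi^2=A_\psi+2\ip{y}{P\xi}+\|y\|_\Psi^2\geq A_\psi-\|P\xi\|^2=A_\psi-\beta_P\|\psi_+\|^2 .
\]
When $\alpha=0$, we have $\beta_P\leq k\max_i|\ell_i|^2\to0$. By \eqref{template} and \eqref{D-G}, $\liminf\rho_k(D[\psi])\geq A_\psi/G_\psi$. Now let $\psi$ be a Fej\'er mean of an even function that gives equality in \eqref{specht}. These means take values in $[1,\kappa]$ and converge in $L^1$, so $A_\psi/G_\psi\to S(\kappa)$.

For part 3, the second identity in \eqref{normal} gives $\ip bv_\Psi=G_\psi=\|v\|_\Psi^2$. Hence
\[
\|b\|_\Psi^2=G_\psi+\|b-v\|_\Psi^2\geq G_\psi+\|b-v\|^2 .
\]
Let $\tilde\phi=\sum_{s=1}^q\phi_sz^s$ and $w=(I_d-P)D[\tilde\phi]Lc$. We have $v-b=D[\phi-1]Lc-y$ and $\ip yw=0$. By \eqref{orth},
\[
\ip{v-b}{w}=(1-\beta_P)\|\tilde\phi\|^2=\|w\|^2 ,
\]
and so $\|b-v\|^2\geq(1-\beta_P)\|\tilde\phi\|^2$. By \eqref{template} and \eqref{D-G},
\[
\liminf_{d\to\infty}\rho_k(D[\psi])\geq1+(1-\beta)\frac{\|\tilde\phi\|^2}{G_\psi}.
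\]
With $\psi$ fixed and $q\to\infty$, the last fraction tends to $(\|\phi\|^2-1)/G_\psi=H_\psi^{-1}-G_\psi^{-1}$. Finally, take $\psi$ to be one of the polynomials used in part 1. As its order grows,
\[
H_\psi^{-1}-G_\psi^{-1}\to\tfrac12(1+\kappa^{-1})-\kappa^{-1/2}=\tfrac12(1-\kappa^{-1/2})^2 .\qquad\blacksquare
\]

\section{Proof of Theorem \ref{thm-memory}}\label{app-memory}

Let $b$ be the minimizer in \eqref{risk} for $\bR^d$. Let $T$ be the operator on $\cF(\bR^d)$ that multiplies by $\Psi$ and then deletes the powers of $z$ outside $\bJ$. It is self-adjoint with spectrum in $[1,\kappa]$, so $T_1=I-T/\bar\kappa$ has norm at most $\delta$. The normal equations for \eqref{risk} give $Tb=L\nu$ for some square summable $r\times r$ filter $\nu$. Define
\[
a=\frac1{\bar\kappa}\sum_{i=0}^jT_1^i(L\nu)=b-T_1^{j+1}b,\qquad Z=\frac1{\bar\kappa}\sum_{i=0}^j(I_d-\Psi/\bar\kappa)^iL .
\]
Since $\Psi$ has degree at most $m$, the trigonometric polynomial $Z$ has at most $2jm+1$ nonzero coefficients, each of size $d\times r$.

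For smoothing, $a=Z\nu$. In the other two problems, each multiplication by $\Psi$ moves a lag by at most $m$. The deletion of negative powers then leaves the coefficients at lags $jm$ and above unchanged, so $a$ and $Z\nu$ agree there. Let $\cA$ be spanned by the columns of $L$, of the coefficients of $Z$, and of $a_0,\ldots,a_{jm-1}$. Then $a\in\cF(\cA)$ and $\dim\cA\leq(3jm+2)r$.

The filter $\tilde b=a+LL'(b-a)$ also lies in $\cF(\cA)$. It satisfies $L'\tilde b=L'b$ and $b-\tilde b=(I_d-LL')T_1^{j+1}b$. Expanding the quadratic criterion \eqref{risk} around its minimizer $b$, we find
\[
dR(\cA)\leq dR(\bR^d)+\|b-\tilde b\|_\Psi^2\leq dR(\bR^d)+\kappa\,\delta^{2j+2}\|b\|^2 .
\]
The result follows from $\|b\|^2\leq\|b\|_\Psi^2\leq dR(\bR^d)$. $\blacksquare$

\end{document}
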